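# Mahler measure and the accuracy of planar discrete-state manipulators

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A planar arm built from $n$ identical finite-state modules has exponentially many configurations, and design by workspace density presumes that these yield a corresponding accuracy. We show that whether they do is an arithmetic question. If two distinct frames reached by some fixed number of modules share a Diophantine rotation, then for large $n$ every position in the unit disc is reached to within $\exp(-n/(\ln n)^5)$. If the module is closed under inversion and has a non-central state with rotation $z$, the error is exponentially small for every algebraic $z$ of infinite order and for almost every $z$. For a turntable-and-slider module with an algebraic rotation of logarithmic Mahler measure at most one, the exponential rate equals that measure up to absolute constants. A rate that is uniform over Diophantine angles follows from Lehmer's conjecture, and implies that conjecture for Salem numbers.

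**KEYWORDS:** Binary manipulator; Covering radius; Euclidean motion group; Lehmer's conjecture; Mahler measure; Workspace density.

## 1. Introduction

A discrete-state manipulator is a chain of modules, each of which can be locked in one of finitely many shapes. Its hand visits only finitely many places, so a designer must know how close to a prescribed place it can come. The customary answer is given by the workspace density, which is computed by convolution on the motion group $\mathbb{SE}(2)$ or approximated by a diffusion [1, 2]. Kim, Liu, Luo and Wang [3] base a design method on it: one prescribes a high density where accuracy is needed, and finds the missing part of the arm by deconvolution.

This presumes that the configurations are spread out on scales close to their mean spacing. An arm with $n$ binary modules would then have positional error near $2^{-n/2}$. A smooth density cannot justify this by itself. Joints turning through $\pm\pi/6$ and through $\pm1/2$ radian have almost the same diffusion approximation, yet the first arm reaches only polynomially many positions. Our objective is to find out when the accuracy of an arm with identical modules is exponential, or nearly so, and what governs the rate.

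In dimension three and higher, fine-scale results for random rigid motions rest on the non-commutativity of the rotation group [4, 5]. For the plane, the strongest results we know are due to Drogin and Hernández [6]. They prove a local limit theorem at scale $\exp(-c(\ln n)^2)$ for Diophantine angles. For irrational rotations with rational cosine they reach $\exp(-cn^{1/3}/(\ln n)^2)$ for symmetric walks, and $\exp(-c\sqrt n/\ln n)$ for two asymmetric ones.

They also consider integer polynomials whose degree and absolute coefficient sum total at most $n$, evaluated at the rotation. For rational cosines they show that these values take roughly every size and direction down to $\exp(-cn/(\ln n)^2)$. Their Conjecture 1.7 asks for $e^{-cn}$ at generic angles.

We obtain the exponent $n^{1-o(1)}$ for every Diophantine angle. For modules closed under inversion we obtain the optimal order $n$ for every algebraic rotation of infinite order, and identify the rate when the Mahler measure is small. The same argument covers almost every angle and proves the conjecture just mentioned.

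The main technical contribution is a dichotomy for a lattice of polynomials attached to the arm. Adding a module shifts this lattice isometrically, and its canonical filtration [7] respects the shift. Consequently, either the lattice is well balanced, or a single polynomial of small Mahler measure nearly vanishes at the rotation. In the first case we apply the reverse Minkowski theorem [8] and the slicing theorem [9]. The idea of excluding the second case by Dobrowolski's bound goes back to Konyagin [10], who worked over finite fields. Breuillard and Varjú [11] related mixing over finite fields to Lehmer's conjecture.

The paper is arranged as follows. Section 2 fixes notation. Section 3 states the results on accuracy, and Section 4 those on workspace densities. Section 5 applies them to specific joints. Section 6 presents the lattice results on which they rest. All proofs are in the Appendices.

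## 2. Notation

We write $a_n\ll b_n$ if $a_n\le Cb_n$ for large $n$. Numbered constants are absolute.

### 2.1. Modules and accuracy

Identify the plane with $\mathbb C$, let $\mathbb T$ be the unit circle, and put $\langle\xi,w\rangle=\operatorname{Re}(\bar\xi w)$. A frame $g=(u,a)\in\mathbb{SE}(2)$ has rotation $u\in\mathbb T$ and position $a\in\mathbb C$. It acts by $g\cdot w=a+uw$, so that
$$(u_1,a_1)(u_2,a_2)=(u_1u_2,\ a_1+u_1a_2).$$

A *module* is a finite set $S\subset\mathbb{SE}(2)$ of states. An arm of $n$ modules reaches the frames $S^n=\{g_1\cdots g_n:g_j\in S\}$. Its *error* and *rate* are
$$r_n(S)=\max_{|w|\le1}\ \min_{g\in S^n}|g\cdot0-w|,\qquad \lambda(S)=\liminf_{n\to\infty}\frac1n\ln\frac1{r_n(S)}.$$
Comparing areas gives
$$r_n(S)\ge(\text{number of reachable positions})^{-1/2}\ge|S|^{-n/2}.\tag{2.1}$$
There are at most $(n+1)^{|S|}$ reachable orientations, so exponential accuracy is possible only in position.

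We call $S$ *reversible* if $S=S^{-1}$. A state is *non-central* if it fails to commute with some other state. We call $z$ a *repeated rotation* of $S$ if, for some $j$, two distinct frames of $S^j$ have rotation $z$. Every non-commutative module has one, as $gh$ and $hg$ have the same rotation.

A point $z\in\mathbb T$ is *Diophantine* if, for some $c>0$ and $0<\gamma<1$,
$$|z^q-1|\ge c\exp(-q^\gamma)\qquad\text{for all }q\ge1.\tag{2.2}$$
This is weaker than the usual polynomial condition. By Baker's theorem [12], it holds for every algebraic $z\in\mathbb T$ that is not a root of unity.

### 2.2. Polynomials

Let $V_L$ and $\Lambda_L$ be the real and the integer polynomials of degree less than $L$. We write $\|P\|$ and $\|P\|_1$ for the $\ell^2$ and $\ell^1$ norms of the coefficients, and $\|P\|_\infty$ for the maximum of $|P|$ on $\mathbb T$.

The logarithmic Mahler measure of $P=a\prod(x-\alpha_j)$ is
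$$m(P)=\ln|a|+\sum_j\ln^+|\alpha_j|.$$
It is additive over products, and
$$e^{m(P)}\le\|P\|,\qquad \|P\|_\infty\le2^{\deg P}e^{m(P)}.$$
*Irreducible* will mean non-constant, irreducible in $\mathbb Z[x]$, and with positive leading coefficient. For algebraic $z$, let $m(z)$ be the measure of its irreducible polynomial.

The irreducible polynomials of measure zero are $x$ and the cyclotomic polynomials. By Dobrowolski's theorem [13], every other irreducible $Q$ of degree at most $L$, where $L\ge16$, satisfies
$$m(Q)\ge c_1(\ln\ln L/\ln L)^3,\tag{2.3}$$
with $0<c_1\le1$. Lehmer's conjecture asserts that the right side can be replaced by a constant $\delta_0\in(0,1]$.

Finally, for $z\in\mathbb T\setminus\{\pm1\}$ we have $|\sum_{j<L}z^{2j}|\le1/|\operatorname{Im}z|$. Hence
$$\sum_{j<L}\langle\xi,z^j\rangle^2\ge\frac L4|\xi|^2\qquad\text{if }L\ge\frac2{|\operatorname{Im}z|}.\tag{2.4}$$

## 3. Accuracy

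The first result needs no symmetry of the module.

**Theorem 3.1.** *Let $z$ be a repeated rotation of $S$. If $z$ is Diophantine, then*
$$r_n(S)\le\exp\left(-\frac n{(\ln n)^5}\right)$$
*for all large $n$. For every algebraic $z$ that is not a root of unity, and for almost every $z$, the bound improves to $\exp(-cn/(\ln n)^2)$, with $c=c(S)>0$.*

For reversible modules the logarithms can be removed in the last two cases. By (2.1), the resulting order of decay is optimal.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $S$ be reversible, with a non-central state of rotation $z$.*

*(a) If $z$ is algebraic and not a root of unity, then $\lambda(S)>0$. If also $m(z)\le1$, then $\lambda(S)\ge c_0m(z)$.*

*(b) For $z$ outside a null set that does not depend on $S$, we have $\lambda(S)\ge c_0$.*

*(c) If $z$ is Diophantine, then for all large $n$,*
$$r_n(S)\le\exp\left(-c_0n(\ln\ln n/\ln n)^3\right).$$

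*(d) If $z$ is Diophantine and Lehmer's conjecture holds, then $\lambda(S)\ge c_0\delta_0$.*

In both theorems all targets are approached with one and the same orientation of the hand. The next result shows that the arithmetic hypotheses reflect real obstructions.

**Theorem 3.3.** *Suppose every state of $S$ has rotation $z$, $1$ or $z^{-1}$.*

*(a) If $z$ is algebraic, then $\lambda(S)\le|S|\,m(z)/2$.*

*(b) If $\gamma>1$ and $|z^q-1|\le\exp(-q^\gamma)$ for infinitely many $q$, then there is $C$ such that, for infinitely many $n$,*
$$r_n(S)\ge\exp\left(-C(\ln n)^{\gamma/(\gamma-1)}\right).$$

Thus the threshold $\gamma=1$ in (2.2) is sharp. Now consider the turntable-and-slider module
$$S_z=\{(z,0),\ (z^{-1},0),\ (1,1),\ (1,-1)\}.$$

**Corollary 3.4.** *For every algebraic $z\in\mathbb T$ with $m(z)\le1$,*
$$c_0\,m(z)\le\lambda(S_z)\le2\,m(z).$$
*Lehmer's conjecture implies that $\lambda(S_z)$ is bounded away from zero over all Diophantine $z$. Conversely, such a bound implies Lehmer's conjecture for all irreducible polynomials with a zero on $\mathbb T$, and in particular for Salem numbers.*

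## 4. Workspace Densities

Let $k$ be a probability distribution with support $S$. Put $Y_n=g_1\cdots g_n\cdot0$, where the $g_j$ are independent with law $k$. Let $Z$ be an independent standard Gaussian vector in the plane. The density $h_{n,\eta}$ of $Y_n+\eta Z$ is the positional workspace density seen at resolution $\eta$.

We say that the workspace is *Gaussian down to scale $\eta_n$* if, for some $\sigma>0$,
$$\sup_{\eta_n\le\eta\le1}\ \sup_{w\in\mathbb C}\left|2\pi\sigma^2n\,h_{n,\eta}(w)-e^{-|w|^2/(2\sigma^2n)}\right|\longrightarrow0 .$$

**Theorem 4.1.** *Let $z$ be Diophantine.*

*(a) If $k$ is uniform on two distinct states of rotation $z$, the workspace is Gaussian down to scale $\exp(-n/(\ln n)^5)$.*

*(b) If $k(g)=k(g^{-1})$ for all $g$, and $S$ has a non-central state of rotation $z$, the workspace is Gaussian down to scale $\exp(-n^{1/3}/(\ln n)^2)$.*

The power $n$ in (a) cannot be increased, by counting configurations. The power $n^{1/3}$ in (b) cannot be increased either: the uniform walk on $S_z$ returns to the origin at even times with probability at least $\exp(-Cn^{1/3}\ln n)$ (see ref. [6]). Such an arm therefore remains accurate far below the scale at which its smooth density ceases to be valid.

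## 5. Practical Implementation

Consider a unit link followed by a joint that turns through $\pm\theta$. Its states are $g_\pm=(z^{\pm1},1)$, with $z=e^{i\theta}\ne\pm1$. We have
$$g_+g_+g_-=(z,\,1+z+z^2),\qquad g_+g_-g_+=(z,\,2+z),$$
so $z$ is a repeated rotation.

For $\theta=\pi/6$, the angle used in the arm of ref. [14], only polynomially many positions are reached. For $\theta=1/2$ the rotation is Diophantine, because $\pi$ is not a Liouville number. The error is then eventually below $\exp(-n/(\ln n)^5)$. For $\cos\theta=7/8$ the rotation is algebraic of infinite order, and the error is eventually below $\exp(-cn/(\ln n)^2)$. These three angles lie within two degrees of one another.

Now add a folded state $\varrho=(-1,1)$. Then $\varrho^2$ is the identity, and
$$g_+^{-1}=g_-\,\varrho\,g_+\,g_-\,\varrho .$$
Five modules therefore realize each state of the reversible module $\{g_+,g_+^{-1},\varrho\}$, in which $g_+$ is non-central. Theorem 3.2 and its proof show that this three-state arm is exponentially accurate for $\cos\theta=7/8$ and for almost every $\theta$.

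These statements concern ideal kinematics, without self-collision or manufacturing error. They show that accurate configurations exist, but give no fast method for finding them. We also do not know whether the factor $(\ln n)^2$ in Theorem 3.1 can be removed in general.

## 6. Theoretical Properties

Fix $z\in\mathbb T\setminus\{\pm1\}$ and a scale $R\ge1$. Give $\mathbb R[x]$ the Euclidean norm
$$\|P\|_R^2=\|P\|^2+R^2|P(z)|^2 .$$
The first term measures the actuation needed to produce the displacement $P(z)$. The second measures that displacement in units of $1/R$. Multiplication by $x$ is an isometry.

For a subgroup $M\subset\Lambda_L$, let $\det M$ and $\det_0M$ be its covolumes in its real span, for $\|\cdot\|_R$ and $\|\cdot\|$ respectively. Both equal one if $M=0$, and always $\det M\ge\det_0M\ge1$. We call $\Lambda_L$ *$t$-balanced at scale $R$* if
$$\det\Lambda_L\le e^{t(L-\operatorname{rank}M)}\det M\qquad\text{for every subgroup }M\subset\Lambda_L .$$

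**Theorem 6.1.** *Let $t\ge6$, $L\ge16/|\operatorname{Im}z|$ and $\ln(R^2L)\le L/16$. Suppose $\Lambda_L$ is not $t$-balanced at scale $R$. Then there are a primitive $Q\in\mathbb Z[x]$ of degree $d\ge1$ and an integer $\kappa$ with $L/4\le\kappa\le L-d$, such that $H=\det_0(Q\Lambda_\kappa)$ satisfies*
$$\kappa\,m(Q)\le\ln H\le\ln(R^2L),\qquad |Q(z)|^2\le e^{-(t-5)d}H^{-1/2}.\tag{6.1}$$

Such polynomials can be excluded in four cases.

| Case | Hypothesis | $A$ | $\delta_L$ |
|---|---|---|---|
| I | $z$ Diophantine | $1$ | $c_1(\ln\ln L/\ln L)^3$ |
| II | $z$ Diophantine, Lehmer's conjecture | $1$ | $\delta_0$ |
| III | $z$ algebraic, not a root of unity | $\max\{1,m(z)\}$ | $\min\{1,m(z)\}$ |
| IV | $z$ outside a fixed null set | $12$ | $1$ |

**Theorem 6.2.** *In each of these cases, for all large $L$, the lattice $\Lambda_L$ is $(2A+6)$-balanced at scale $R=\exp(\delta_LL/40)$.*

## Appendix A: Results on lattices

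We use two published theorems.

First, let $\Gamma$ be a lattice of rank $L\ge2$, all of whose sublattices have determinant at least one. The reverse Minkowski theorem (Theorem 1.2 of ref. [8]) gives
$$\sum_{y\in\Gamma\setminus\{0\}}\exp\left(-\pi(C_1\ln L)^2|y|^2\right)\le\frac12 .\tag{A1}$$

Second, call a lattice *stable* if it has determinant one and all its sublattices have determinant at least one. A stable lattice of rank $L$ has covering radius at most $C_2\sqrt L$. Indeed, Section 6 of ref. [8] bounds this radius by an absolute multiple of $\sqrt L$ times the largest isotropic constant of a symmetric convex body of dimension at most $L$. Isotropic constants are uniformly bounded by ref. [9].

**Lemma A.1.** *Let $\Lambda_L$ be $t$-balanced, with $L\ge2$. Its covering radius is at most $C_2e^t\sqrt L$. Moreover, if $J\ge1$ and $\beta\ge\pi Je^{2t}(C_1\ln L)^2$, then the dual lattice satisfies*
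$$\sum_{y\in\Lambda_L^*\setminus\{0\}}e^{-\beta|y|^2}\le2^{-J}.$$

*Proof.* The successive quotients in the canonical filtration of a lattice are dilates of stable lattices, by increasing factors [7, 8]. The last factor is at most $e^t$, by the definition of balance. The squared covering radius of a lattice is at most the sum of those of the successive quotients. This proves the first claim.

A primitive sublattice $\Gamma\subset\Lambda_L^*$ has determinant
$$\det(\Gamma^\perp\cap\Lambda_L)/\det\Lambda_L\ge e^{-t\operatorname{rank}\Gamma}.$$
So (A1) applies to $e^t\Lambda_L^*$. Now use $\sum a_i^J\le(\sum a_i)^J$ for $a_i\ge0$. □

## Appendix B: Proofs to Section 6

**Lemma B.1.** *Let $Q\in\mathbb Z[x]$ be non-zero of degree $d$, and put $H=\det_0(Q\Lambda_\kappa)$. Then $\ln H\ge\kappa\,m(Q)$. If $Q$ has a zero of multiplicity at least $s\ge1$ on $\mathbb T$, then*
$$H^2\ge\prod_{j<\kappa}\left(1+\frac{s^2}{2(d+j)}\right).\tag{B1}$$

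*Proof.* Gram–Schmidt orthogonalization of $Q,xQ,\dots,x^{\kappa-1}Q$ gives $H=\prod_{j<\kappa}\|F_j\|$, where $F_j$ is $Q$ times a monic real polynomial of degree $j$. The first claim follows from $\|F_j\|\ge e^{m(F_j)}\ge e^{m(Q)}$.

For the second, put $N=d+j$ and write $F_j=\sum_{l=0}^Nf_lx^{N-l}$, so that $|f_0|\ge1$. If $\zeta$ is the zero in question, then
$$\sum_lf_l\,\zeta^{N-l}W(l)=0$$
for every polynomial $W$ of degree less than $s$. We choose the Fejér kernel
$$W(l)=\left(\frac{\sin s\psi}{s\sin\psi}\right)^2,\qquad\text{where }\sin^2\psi=\frac lN .$$
It has degree $s-1$ in $l$, with $W(0)=1$ and $0\le W(l)\le\min\{1,N/(s^2l)\}$ for $1\le l\le N$. Comparison with an integral gives $\sum_{l=1}^NW(l)^2\le2N/s^2$. By the Cauchy–Schwarz inequality, $\sum_{l\ge1}f_l^2\ge f_0^2s^2/(2N)$. □

### Proof of Theorem 6.1

Put $\Phi(M)=t\operatorname{rank}M-\ln\det M$. The standard inequality $\det(M\cap N)\det(M+N)\le\det M\det N$ (see ref. [7]) gives
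$$\Phi(M+N)+\Phi(M\cap N)\ge\Phi(M)+\Phi(N).\tag{B2}$$

The maximum of $\Phi$ over the subgroups of $\Lambda_\ell$ is attained, since only finitely many have determinant below a given bound. By (B2), a sum of maximizers is a maximizer. So there is a largest one, $M_\ell$. It is primitive, since saturation would otherwise increase $\Phi$.

*Step 1: the maximizers respect the shift.* Apply (B2) with $M=M_\ell$ and $N=M_{\ell+1}$. As $M\cap N\subset\Lambda_\ell$, we have $\Phi(M\cap N)\le\Phi(M)$. Therefore $\Phi(M+N)\ge\Phi(N)$, and so $M\subset N$.

Multiplication by $x$ is an isometry, so $xM_\ell$ maximizes $\Phi$ in $x\Lambda_\ell\subset\Lambda_{\ell+1}$. The same argument applies to it. Hence
$$M_\ell+xM_\ell\subset M_{\ell+1}.\tag{B3}$$

*Step 2: two consecutive coranks agree.* Let $\chi_\ell=\ell-\operatorname{rank}M_\ell$. For a subgroup $M$, let $T_M:P\mapsto P(z)$ be the map from its real span to $\mathbb R^2$, with adjoint taken for $\|\cdot\|$. Then
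$$\det M=\det\nolimits_0M\cdot\det(I_2+R^2T_MT_M^*)^{1/2}.\tag{B4}$$
For $M=\Lambda_\ell$ the trace of $T_MT_M^*$ is $\ell$, so $\det\Lambda_\ell\le1+R^2\ell/2$. Since $\Phi(M_\ell)\ge\Phi(\Lambda_\ell)$,
$$e^{t\chi_\ell}\det M_\ell\le R^2L\qquad(\ell\le L).\tag{B5}$$
In particular $\chi_\ell\le L/4$, and $M_\ell\ne0$ for $L/2\le\ell\le L$.

For a non-zero finite-dimensional space $W$ of polynomials, consideration of the top degree gives $\dim(W+xW)\ge\dim W+1$. By (B3), $\chi_\ell$ is therefore non-increasing for $L/2\le\ell\le L$. Also $\chi_L\ge1$, because $\Lambda_L$ is not balanced.

This range contains more than $L/4$ indices, and the coranks are integers in $[1,L/4]$. So there is $\ell\in[L/2,L)$ with $\chi_{\ell+1}=\chi_\ell=:\chi\ge1$. Put $\kappa=\ell-\chi\ge L/4$.

*Step 3: one polynomial generates $M_\ell$.* The rational span $W$ of $M_\ell$ has dimension $\kappa$, and $\dim(W+xW)=\kappa+1$. We claim that any such space has a basis $Q,xQ,\dots,x^{\kappa-1}Q$.

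This is clear for $\kappa=1$. For $\kappa\ge2$, the space $W'=\{P\in W:xP\in W\}$ has dimension $\kappa-1$. The subspace $W'+xW'$ of $W$ has dimension at least $\kappa$, so it equals $W$. The claim follows by induction applied to $W'$.

Choose $Q$ primitive in $\mathbb Z[x]$. Gauss's lemma gives $M_\ell=Q\Lambda_\kappa$, and $d=\deg Q\le\chi$. The first part of (6.1) now follows from Lemma B.1 and (B5).

*Step 4: this polynomial is small at $z$.* Take $M=Q\Lambda_\kappa$. Using $\|QF\|\le\|Q\|_\infty\|F\|$ and (2.4), we get
$$\|T_M^*\xi\|^2=\sup_{0\ne F\in V_\kappa}\frac{\langle\xi,Q(z)F(z)\rangle^2}{\|QF\|^2}\ge\frac L{16}\,\frac{|Q(z)|^2}{\|Q\|_\infty^2}\,|\xi|^2 .$$
Substituting in (B4) and (B5), the factor $R^2L$ cancels, and
$$|Q(z)|^2\le16\,e^{-t\chi}H^{-1}\,4^de^{2m(Q)} .$$
Here $16\cdot4^d\le e^{5\chi}$. Also $e^{2m(Q)}\le H^{1/2}$, since $\kappa\ge4$. Thus
$$|Q(z)|^2\le e^{-(t-5)\chi}H^{-1/2}<1.$$
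It follows that $Q$ is non-constant, and (6.1) holds because $\chi\ge d$. □

### Polynomials of small measure

The next lemma is a form of Mahler's discriminant argument [15].

**Lemma B.2.** *Let $\alpha_1,\dots,\alpha_N\in\mathbb C$, with $|\alpha_j|\le1+1/N$ for $j\le s$. Then*
$$\prod_{i<j,\ j>s}|\alpha_j-\alpha_i|\le e^sN^{(N+s(s-1))/2}\prod_{j>s}\max\{1,|\alpha_j|\}^{N-1}.\tag{B6}$$
*In particular, an irreducible $Q$ of degree $d$ with $m(Q)\le1$ satisfies*
$$\ln\|Q\|_\infty\le C_3\sqrt d\,\ln(2d).\tag{B7}$$

*Proof.* By continuity, assume the points are distinct. In the Vandermonde matrix, replace row $j\le s$ by the divided difference at $\alpha_1,\dots,\alpha_j$. This divides the determinant by $\prod_{i<j\le s}(\alpha_j-\alpha_i)$. The divided difference of $x^l$ is a sum of $\binom l{j-1}\le N^{j-1}$ monomials, each of modulus at most $e$. Hadamard's inequality gives (B6).

Now take $s=\lceil\sqrt d\rceil$ copies of $w\in\mathbb T$, followed by the zeros of $Q$. With $N=d+s$ we obtain
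$$|Q(w)|^s\,|\operatorname{disc}Q|^{1/2}\le e^sN^{(N+s^2)/2}e^{Nm(Q)} .$$
The discriminant is a non-zero integer, so (B7) follows. □

In Cases I and II, let $\mathcal G$ consist of $x$ and the cyclotomic polynomials. In Cases III and IV, where $\delta_L$ is constant, let $\mathcal G$ consist of the irreducible $Q$ with $m(Q)<\delta_L$. In every case $\mathcal G$ contains all irreducible polynomials of degree at most $L$ and measure less than $\delta_L$.

**Lemma B.3.** *No member of $\mathcal G$ vanishes at $z$, and all but finitely many satisfy $|Q(z)|\ge e^{-A\deg Q}$.*

*Proof.* Non-vanishing is immediate, provided the null set of Case IV contains the algebraic points. The family $\mathcal G$ has finitely many members of each degree, so we may assume that $d=\deg Q$ is large.

*Cases I and II.* By Möbius inversion, the $q$th cyclotomic polynomial $Q$ is a product of factors $(x^l-1)^{\pm1}$ over distinct divisors $l$ of $q$. There are $q^{o(1)}$ divisors, and $d=q^{1-o(1)}$. So (2.2) gives
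$$\bigl|\ln|Q(z)|\bigr|\le q^{\gamma+o(1)}=o(d).$$

*Case III.* Let $z$ have degree $D$ and conjugates $z_1=z$, $z_2=\bar z$, $z_3,\dots,z_D$. We have $|Q(z_j)|\le\|Q\|_\infty\max\{1,|z_j|\}^d$. The resultant of $Q$ and the irreducible polynomial of $z$ is a non-zero integer. Hence
$$1\le|Q(z)|^2\,\|Q\|_\infty^{D-2}\,e^{d\,m(z)} .$$
By (B7), $\ln|Q(z)|\ge-d\,m(z)/2-o(d)$.

*Case IV.* We compare each exceptional set with an enlargement of it, in the manner of Sprindžuk [16].

By the Erdős–Turán theorem [17], the number of zeros of $Q$ in a sector of angle $\psi$ differs from $\psi d/2\pi$ by at most $16\sqrt{d\ln\|Q\|_1}$. Put $\nu=d^{4/5}$. For $z\in\mathbb T$, let $N_z(r)$ count the zeros within distance $r$ of $z$. By (B7),
$$N_z(r)\le rd+\nu/2\qquad(0<r<1).$$
Equidistribution estimates of this kind are due to Mignotte [18].

Set $\rho=d^{-3}$, so that $N_z(\rho)\le\nu$, and define
$$U_Q(z)=\sum_{Q(\alpha)=0}\ln^+\frac\rho{|z-\alpha|}=\int_0^\rho N_z(r)\,\frac{dr}r .$$
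Then
$$-\ln|Q(z)|\le\int_0^1N_z(r)\,\frac{dr}r\le U_Q(z)+2d .$$
Let $B_Q$ and $B_Q'$ be the subsets of $\mathbb T$ on which $U_Q\ge10d$ and $U_Q\ge5d$, respectively. It suffices to show that almost every $z$ lies in only finitely many $B_Q$.

We first claim that, for arc length,
$$|B_Q|\ll d\,e^{-4d^{1/5}}\,|B'_Q|.\tag{B8}$$
Let $r_*$ be the supremum over $B_Q$ of the distance to the nearest zero. Then $|B_Q|\ll dr_*$. If $r_*>0$, choose $z\in B_Q$ whose distance $r_0$ to the nearest zero exceeds $r_*/2$, and put $r_1=r_0e^{4d/\nu}$.

The range $r<r_1$ contributes at most $4d$ to the integral defining $U_Q(z)$. Hence $r_1<\rho$, and
$$\sum_{|z-\alpha|\le\rho}\ln\frac\rho{\max\{r_1,|z-\alpha|\}}\ge6d .$$
If $w\in\mathbb T$ and $|w-z|\le r_1$, then $|w-\alpha|\le2\max\{r_1,|z-\alpha|\}$. So $U_Q(w)\ge6d-\nu\ln2\ge5d$. Thus $|B_Q'|\ge2r_1$, which proves (B8).

Next we claim that no point $z$ lies in $B_Q'$ for $d$ different members $Q$ of $\mathcal G$ of degree $d$. Otherwise their product is squarefree, of degree $N=d^2$ and measure at most $d$. Let $\alpha_1,\dots,\alpha_s$ be its zeros within $\rho$ of $z$, and put $v_j=\ln(\rho/|z-\alpha_j|)$. Then
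$$N|\alpha_i-\alpha_j|\le e^{-\min\{v_i,v_j\}}.$$
The discriminant of the product is a non-zero integer, so (B6) gives
$$\sum_{i<j\le s}\min\{v_i,v_j\}\le d^3+d^2\ln d+d^2 .$$
On the other hand, $\min\{\cdot,\cdot\}$ is subadditive in each non-negative argument. Each pair of factors therefore contributes at least $5d$ to this sum. The total is at least $5d\binom d2$, which is impossible for large $d$.

The two claims give
$$\sum_{Q\in\mathcal G,\ \deg Q=d}|B_Q|\ll d^2e^{-4d^{1/5}} .$$
This is summable in $d$, and the Borel–Cantelli lemma applies. □

### Proof of Theorem 6.2

For large $L$ we have $\ln(R^2L)\le\delta_LL/16$. Suppose that $\Lambda_L$ is not $(2A+6)$-balanced, and take $Q$ from Theorem 6.1. Then $m(Q)\le\delta_L/4$, so all its irreducible factors belong to $\mathcal G$.

Let $Q_1,\dots,Q_r$ be the exceptions in Lemma B.3, and put $B=\sum_i\ln(1/|Q_i(z)|)$. This number does not depend on $L$. Let $s$ be the largest multiplicity of any $Q_i$ in $Q$, with $s=0$ if there is none. Then $\ln|Q(z)|\ge-Ad-Bs$, and (6.1) yields
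$$d+\tfrac12\ln H\le2Bs.\tag{B9}$$
In particular $s\ge1$. Let $Q_i$ have multiplicity $s$. It is not $x$, since $|z|=1$.

If $m(Q_i)>0$, then $\ln H\ge Ls\,m(Q_i)/4$. This contradicts (B9) for large $L$.

Otherwise $Q_i$ is cyclotomic. By (B1),
$$\frac L8\ln\left(1+\frac{s^2}{2L}\right)\le\ln H\le\frac L{16}.$$
Hence $s^2\le2L$, and consequently $\ln H\ge s^2/32$. Now (B9) gives $s\le128B$, and then bounds $d$ and $H$ independently of $L$. But with $d$ bounded, the right side of (B1) tends to infinity with $\kappa\ge L/4$. This is again a contradiction. □

## Appendix C: Proofs to Sections 3 and 4

Except in the last two proofs, we work in the appropriate case of Theorem 6.2, with $t=2A+6$ and $R=\exp(\delta_LL/40)$.

### Proof of Theorem 3.2

Let $g\in S$ have rotation $z$ and fail to commute with $h\in S$. Their commutator is a translation $\tau=(1,b)$ with $b\ne0$. As in ref. [6], for $P=\sum p_jx^j\in\Lambda_L$ we have
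$$\tau^{p_0}\,g\,\tau^{p_1}\,g\cdots g\,\tau^{p_{L-1}}\,g^{-(L-1)}=(1,\,bP(z)).\tag{C1}$$
This is a word in $S$ of even length $2(L-1)+4\|P\|_1$.

Let $|w|\le|b|L$. By (2.4), there is $P_0\in V_L$ with $bP_0(z)=w$ and $\|P_0\|\le2\sqrt L$. By Theorem 6.2 and Lemma A.1, there is $P\in\Lambda_L$ with $\|P-P_0\|_R\le C_2e^t\sqrt L$. Therefore
$$\|P\|_1\le(2+C_2e^t)L,\qquad |bP(z)-w|\le|b|\,C_2e^t\sqrt L/R .$$
The word (C1) thus has length at most $C_4e^{2A}L$.

For large even $n$, take $L=\lfloor n/(C_4e^{2A})\rfloor$ and pad the word with copies of $gg^{-1}$. Since $\delta_L\ge\delta_n$, we obtain
$$\min_{(1,a)\in S^n}|a-w|\le\exp\left(-c_2\,\delta_ne^{-2A}n\right)\qquad\text{whenever }|w|\le c(S)\,n.\tag{C2}$$
For odd $n$, begin with $g$ and apply (C2) to the target $g^{-1}\cdot w$. Cases III, IV, I and II give (a), (b), (c) and (d), respectively. □

### Proofs of Theorems 3.1 and 4.1(a)

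Let $X_n=\sum_{j<n}\varepsilon_jz^j$, where the $\varepsilon_j$ are independent and uniform on $\{\pm\frac12\}$. Let $J$ be either $4$ or $\lfloor\ln\ln n\rfloor$, and put
$$K=\lceil Je^{2t}(C_1\ln n)^2\rceil,\qquad L=\lfloor n/K\rfloor,\qquad\beta=\frac{\pi^2K}2,\qquad\eta_*=\frac{\sqrt K}{2R}.$$
Then, for some $c=c(z)>0$ and all large $n$,
$$\sqrt n\,\eta_*\le\exp\left(-\frac{c\,\delta_nn}{J(\ln n)^2}\right).\tag{C3}$$

Let $\eta\ge\eta_*$ remain bounded. The density of $X_n+\eta Z$ is
$$f(w)=\int_{\mathbb C}e^{-2\pi i\langle\xi,w\rangle}\prod_{j<n}\cos(\pi\langle\xi,z^j\rangle)\,e^{-2\pi^2\eta^2|\xi|^2}\,d\xi .$$
We use the inequality $|\cos\pi y|\le\exp(-\pi^2\operatorname{dist}(y,\mathbb Z)^2/2)$.

On $|\xi|\le\frac12$, the product is at most $e^{-\pi^2n|\xi|^2/8}$, by (2.4). At $\xi=\zeta/\sqrt n$ it converges to $e^{-\pi^2|\zeta|^2/4}$. By dominated convergence, this range contributes
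$$\frac4{\pi n}\left(e^{-4|w|^2/n}+o(1)\right),$$
uniformly in $w$ and $\eta$.

On $|\xi|>\frac12$, split the first $KL$ factors into $K$ blocks of length $L$. The blocks differ only by rotations of $\xi$, and the domain and Gaussian weight are rotation invariant. Write $T^*\xi=(\langle\xi,z^j\rangle)_{j<L}$. By Hölder's inequality, this range contributes at most
$$\sum_{N\in\mathbb Z^L}\int_{|\xi|>1/2}\exp\left\{-\beta\left(\|N-T^*\xi\|^2+R^{-2}|\xi|^2\right)\right\}d\xi .$$

The term $N=0$ is exponentially small in $n$, by (2.4). For the other terms, completing the square gives
$$\min_\xi\left(\|N-T^*\xi\|^2+R^{-2}|\xi|^2\right)=N^{\mathsf T}(I_L+R^2T^*T)^{-1}N .$$
The right side is the quadratic form of the dual lattice $\Lambda_L^*$. The remaining Gaussian integral is at most $4\pi/(\beta L)\le16/(\pi n)$. Theorem 6.2 and Lemma A.1 now give
$$\left|\frac{\pi n}4f(w)-e^{-4|w|^2/n}\right|\le4\cdot2^{-J}+o(1).\tag{C4}$$

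A product of $n$ frames, each equal to $(z,a)$ or $(z,a+b)$ with $b\ne0$, has position
$$\left(a+\frac b2\right)\frac{z^n-1}{z-1}+bX_n .\tag{C5}$$
The first term is bounded. So Theorem 4.1(a) follows from (C3) and (C4) in Case I, with $J=\lfloor\ln\ln n\rfloor$ and $\sigma^2=|b|^2/8$.

For Theorem 3.1, take $J=4$ and $\eta=\eta_*$. For $w$ in any fixed bounded set, (C4) gives $f(w)\ge1/(2n)$ when $n$ is large. If no value of $X_n$ lay within $\sqrt n\,\eta_*$ of $w$, we would have
$$f(w)\le\frac{e^{-n/2}}{2\pi\eta_*^2}\le R^2e^{-n/2}\le e^{-n/4},$$
a contradiction. So the values of $X_n$ approximate every such $w$ with the error (C3).

Finally, let $(z,a)$ and $(z,a+b)$ be distinct frames of $S^j$. Fix the states of the first $n-j\lfloor n/j\rfloor$ modules, and apply (C5) to the remaining $\lfloor n/j\rfloor$ blocks. Targets in the unit disc correspond to bounded $w$. Cases I, III and IV give the stated bounds. In Case I, the factor $(\ln\ln n)^3$ absorbs the constants. □

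### Proof of Theorem 4.1(b)

The passage from translations to operator norms follows refs. [4, 6]. On $L^2(\mathbb T)$, with normalized measure, define
$$U(g,p)\varphi(\omega)=e^{-ip\langle a,\omega\rangle}\varphi(\bar u\omega),\qquad\hat k(p)=\sum_gk(g)\,U(g^{-1},p),$$
where $g=(u,a)$ and $p>0$. As $k$ is symmetric, $\hat k(p)^n1(\omega)=\mathbb Ee^{-ip\langle Y_n,\omega\rangle}$. The mean modulus of the characteristic function on the circle of radius $p$ is therefore at most $\|\hat k(p)\|_{\rm op}^n$.

For a unit vector $\varphi$, put $\epsilon^2=1-\|\hat k(p)\varphi\|^2$. Then
$$\sum_g(k*k)(g)\,\|U(g,p)\varphi-\varphi\|^2=2\epsilon^2 .$$
So for even $\ell$, each element of $S^\ell$ moves $\varphi$ by $O(\ell\epsilon)$.

Let $j_0$ be the first positive zero of the Bessel function $J_0$. The operators of the translations of length $j_0/p$ average to zero, so one of them moves $\varphi$ by at least one. Any translation within $1/(2p)$ of it moves $\varphi$ by at least $\frac12$. Thus
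$$\|\hat k(p)\|_{\rm op}\le1-c/\ell^2$$
whenever the translations in $S^\ell$ approximate all those of length $j_0/p$ to within $1/(2p)$.

Put $P=\exp(2n^{1/3}/(\ln n)^2)$. By (C2) in Case I, we may take
$$\ell\ll\frac1p\quad(p\le1),\qquad\ell\ll\frac{n^{1/3}\ln n}{(\ln\ln n)^3}\quad(1\le p\le P).$$
For large $n$, it follows that $\|\hat k(p)\|_{\rm op}^n$ is at most $e^{-cnp^2}$ in the first range and at most $P^{-3}$ in the second.

In the Fourier inversion formula for $h_{n,\eta}$, the range $p>P$ is negligible, because the smoothing factor is $e^{-\eta^2p^2/2}$ and $\eta\ge P^{-1/2}$. So the frequencies $p\ge B/\sqrt n$ contribute $O(e^{-cB^2}/n)+o(1/n)$. Letting $n$ and then $B$ tend to infinity, it remains to show that $Y_n/\sqrt n$ has a non-degenerate, centred, isotropic Gaussian limit.

Since $\mathbb Eu\ne1$, there is $w_0$ with $\mathbb E(g\cdot w_0)=w_0$. Up to a bounded error, $Y_n$ is the martingale
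$$\sum_{j\le n}u_1\cdots u_{j-1}\,(g_j\cdot w_0-w_0).$$
Its increments are bounded. Their conditional mean square modulus is a constant $2\sigma^2$, which is positive because non-commuting states have no common fixed point. Since $\mathbb Eu^2\ne1$, the averages of $(u_1\cdots u_j)^2$ tend to zero in mean square. The averaged conditional covariance therefore tends to $\sigma^2I_2$, and the martingale central limit theorem applies. □

### Proof of Theorem 3.3

Write $a_g$ for the position of the state $g$. Every reachable position has the form
$$z^{-j}\sum_{g\in S}a_gP_g(z),\tag{C6}$$
where $0\le j<n$ and the $P_g\in\Lambda_n$ have non-negative coefficients with total sum $n$.

(a) Let $z_1,\dots,z_D$ be the conjugates of $z$. For $P\in\Lambda_n$ with $\|P\|_1\le n$, the vector
$$\left(P(z_i)\big/\max\{1,|z_i|\}^{n-1}\right)_{i\le D}$$
lies in the sup-norm ball of radius $n$ in a real space of dimension $D$.

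If $P(z)\ne\tilde P(z)$, the resultant of $P-\tilde P$ and the irreducible polynomial of $z$ is a non-zero integer. The two vectors then differ by at least $e^{-nm(z)/D}$ in some coordinate. By comparing volumes, there are at most $(3n)^De^{nm(z)}$ values $P(z)$.

So (C6) takes at most $n\left((3n)^De^{nm(z)}\right)^{|S|}$ values, and (2.1) gives the claim.

(b) Reducing all exponents of $z$ in (C6) modulo $q$ moves each position by $O(n^2|z^q-1|)$. It leaves at most $(n+1)^{q|S|}$ positions. Comparing areas as in (2.1),
$$r_n(S)\ge(n+1)^{-q|S|/2}-O\left(n^2e^{-q^\gamma}\right).$$
Take $n+1=\lfloor\exp(q^{\gamma-1}/|S|)\rfloor$. For large $q$, the right side is at least $\frac12e^{-q^\gamma/2}$, and $q\ll(\ln n)^{1/(\gamma-1)}$. □

### Proof of Corollary 3.4

The inequalities are Theorems 3.2(a) and 3.3(a). For a root of unity the lower bound is trivial, since $r_n(S_z)\le1$. The first implication is Theorem 3.2(d).

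For the converse, let a non-cyclotomic irreducible polynomial have a zero $z\in\mathbb T$. Then $z$ is Diophantine by Baker's theorem, and $m(z)\ge\lambda(S_z)/2$ by Theorem 3.3(a). □
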